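\documentclass[10pt,twocolumn,twoside,fleqn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,graphicx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\HF}{H_{\mathrm{FO}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Cl}{\mathcal{C}}

\begin{document}

\title{Book Trees are the Unavoidable Loopy Structure of Noise-Resistant Sparse Scale-free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many sparse scale-free networks keep a bounded coherence under noisy consensus dynamics as they grow, which has been attributed to the combination of hubs and loops. In this paper, we determine which loops are needed. A book tree is a complete binary tree in which the two ends of every edge receive a given number of new common neighbors. We consider simple unweighted networks with $N$ vertices whose degree tails are bounded by a power law with exponent $\gamma>2$. We first prove that excluding any one book tree as a minor forces the coherence to grow at least like $\ln\ln N$. We then show that the least coherence of such networks in a minor-closed class has only three behaviors. It is of constant order if the class contains all book trees, of order $\ln\ln N$ if it contains all trees but not all book trees, and at least a power of $N$ otherwise. We obtain a corresponding classification for lighter tails. Finally, with no assumption on the degrees, we prove that all Benjamini--Schramm limits of a minor-closed class of simple graphs are recurrent if and only if the class omits a book tree. Our results show that the minors of book trees are exactly the minors that large power-law networks ($\gamma>2$) of bounded coherence cannot avoid, whereas cycles of many lengths are neither necessary nor sufficient for bounded coherence.
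\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsensus} algorithms allow agents that communicate only with their neighbors to agree on a common value. They underlie clock synchronization, load balancing, formation control, and distributed estimation~\cite{OFM07}. When the agents are disturbed by noise, exact agreement is lost. The quality of the network is then measured by its coherence, the steady-state variance of an agent about the current average, averaged over all agents~\cite{BJMP12,PB14}. We call a growing family of networks resistant to noise if its coherence stays bounded.

Coherence is a quarter of the average effective resistance, so it depends on the network at every scale. In a network with $N$ vertices, it grows like a power of $N$ for paths and fractal trees~\cite{YSL10,PB14}. It grows like $\ln N$ for the two-dimensional torus, the Farey graph, and the Koch network~\cite{BJMP12,YZLC15,YZSC17}.

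Yi, Zhang, and Patterson~\cite{YZP20} found a different behavior in many scale-free networks. They observed small coherence in real data and in simulations of two random models, and computed its finite limit for two deterministic models. They argued heuristically that the cause is a power-law degree distribution together with cycles of many lengths. The Farey graph lacks the first ingredient, and the Koch network lacks the second.

This explanation raises several questions. What loop structure must a scale-free network possess in order to resist noise? How large is the coherence when this structure is missing? Given a restriction on the architecture, such as planarity, outerplanarity, or a bound on the length of cycles, can hubs make up for it? These restrictions are preserved when edges are deleted or contracted, so graph minors are a natural language for the questions.

In this paper, we answer them for simple unweighted networks whose degree tails are at most a power law with exponent $\gamma>2$. The answer involves one family of graphs, which we call book trees. First, we prove that a network without a given book tree as a minor has coherence at least of order $\ln\ln N$. This is the main step. Then, we give matching constructions and classify all minor-closed classes: under a power-law bound, the least coherence is $\Theta(1)$, $\Theta(\ln\ln N)$, or at least a power of $N$ (Theorem~\ref{thm:main}, which also covers lighter tails). In addition, we show that a large network of bounded coherence with such tails, whatever its architecture, retains any fixed book tree as a minor after a small fixed fraction of its vertices is deleted (Theorem~\ref{thm:unavoidable}). Finally, we drop the degree assumption and prove that the Benjamini--Schramm limits of a minor-closed class are all recurrent exactly when the class omits a book tree (Theorem~\ref{thm:rec}). This identifies the classes in which the recurrence theorems of~\cite{BS01,GN13,Lee21} need no hypothesis on the degrees.

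\section{Preliminaries}

In this section, we fix notation, recall the tools that we use, and review earlier results.

\subsection{Graph Notation and Minors}

All graphs are simple and undirected, and they are finite except for the limits in Section~\ref{sec:limits}. A \emph{network} is a connected graph $G=(V,E)$ with $N\ge2$ vertices and $M$ edges. The degree of vertex $i$ is $d_i$. For $U\subseteq V$, let $\vol(U)=\sum_{i\in U}d_i$, let $\partial U$ be the set of vertices outside $U$ with a neighbor in $U$, and let $\bar U=U\cup\partial U$. We call $U$ connected if the induced subgraph $G[U]$ is connected.

A \emph{model} of a graph $F$ in $G$ is a family of disjoint connected \emph{branch sets}, one for each vertex of $F$, such that the branch sets of adjacent vertices are joined by an edge. If there is a model, $F$ is a \emph{minor} of $G$. A class of graphs is \emph{minor-closed} if it contains all minors of its members.

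\begin{definition}
A \emph{book} with $t\ge0$ \emph{pages} consists of an edge and $t$ further vertices adjacent to both of its ends. The \emph{book tree} $B_{r,t}$ is obtained from the complete binary tree of depth $r$ by adding $t$ new pages to every edge. Its root is the root of the binary tree.
\end{definition}

Thus $B_{0,t}$ is a single vertex, and $B_{r+1,t}$ consists of a root joined by two books to the roots of two copies of $B_{r,t}$. Book trees are planar, and their cycles have length $3$ or $4$. Every tree is a minor of some $B_{r,0}$.

A \emph{tree decomposition} of a graph assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. A graph has \emph{treewidth} less than $k$ if it has a tree decomposition with bags of size at most $k$. In that case each subgraph on $q$ vertices has at most $kq$ edges.

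\begin{lemma}[Excluded grid theorem~\cite{RST94,CC16}]\label{lem:grid}
There is an absolute integer $a_0$ such that, for every planar graph $F$ with $b\ge2$ vertices, every graph without an $F$ minor has treewidth less than $b^{a_0}$.
\end{lemma}

\subsection{Electrical Networks}

Give each edge unit resistance. The energy of $f:V\to\mathbb R$ is $\En(f)=\sum_{\{u,v\}\in E}(f(u)-f(v))^2$. For disjoint nonempty sets $S$ and $S'$, the effective resistance $\Omega(S,S')$ is given by
\begin{equation}\label{eq:dir}
\frac1{\Omega(S,S')}=\min\{\En(f): f|_S=1,\ f|_{S'}=0\}.
\end{equation}
The minimizer is the \emph{potential}. For single vertices we write $\Omega_{xy}$, which is a metric.

We use two more standard facts~\cite[Chs.~2, 3]{LP16}. First, $\Omega(S,S')$ is the least value of $\sum_e\theta(e)^2$ over unit flows $\theta$ from $S$ to $S'$, and it is attained by the unit current. Second, the unit current $\theta$ is the average of a random path from $S$ to $S'$. This path uses each edge $e$ with probability $|\theta(e)|$, has no interior vertex in $S\cup S'$, and has strictly decreasing potential.

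\subsection{First-Order Noisy Consensus Dynamics}

Let $\mathbf L$ be the Laplacian of $G$, with nonzero eigenvalues $\lambda_1\le\dots\le\lambda_{N-1}$. The state evolves by $\mathrm dx=-\mathbf Lx\,\mathrm dt+\mathrm dW$, where $W$ is a standard $N$-dimensional Wiener process. The \emph{first-order coherence} $\HF$ is the mean over $i$ of the limiting variance of $x_i-\frac1N\sum_jx_j$. It satisfies~\cite{YSL10,YZP20}
\begin{equation}\label{eq:H}
\HF(G)=\frac1{2N}\sum_{i=1}^{N-1}\frac1{\lambda_i}=\frac1{4N^2}\sum_{x,y\in V}\Omega_{xy}.
\end{equation}

\subsection{Degree Profiles}

As in~\cite{Lee21}, we describe a degree tail by the average degree of the best connected vertices.

\begin{definition}
A \emph{profile} is a nondecreasing function $D:[1,\infty)\to[4,\infty)$ such that $D(s)/s^\beta$ is nonincreasing for some fixed $0<\beta<1$. A network \emph{obeys} $D$ if $\vol(S)\le|S|\,D(N/|S|)$ for every nonempty $S\subseteq V$.
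\end{definition}

Suppose that $O(Nd^{1-\gamma})$ vertices have degree at least $d$, uniformly in $d$, where $\gamma>2$. Then the $i$th largest degree is $O((N/i)^\beta)$ with $\beta=1/(\gamma-1)$. Summing over $i$ shows that the network obeys a \emph{power-law profile} $D(s)=As^{\beta}$. Exponential tails correspond to $D(s)=A(2+\ln s)$, and bounded degrees to a constant $D$.

If $G$ obeys $D$, then for all $u,s\ge1$,
\begin{equation}\label{eq:vol}
|S|\le uN/s\quad\Longrightarrow\quad\vol(S)\le uND(s)/s.
\end{equation}
This follows from the monotonicity of $D$ when $N/|S|\le s$, and from that of $D(s)/s$ otherwise. Moreover, $2M\le ND(1)$, so the bound $\HF\ge(N-1)^2/(4MN)$ of~\cite{YZP20} gives
\begin{equation}\label{eq:trivial}
\HF(G)\ge\frac1{8D(1)}.
\end{equation}
Our results are expressed by the two functions
\begin{align*}
I_D(n)&=1+\int_1^n\frac{\mathrm ds}{sD(s)},\\
J_D(n)&=1+\int_1^n\frac{\mathrm ds}{s\ln D(s)}.
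\end{align*}
Since $D(s)\le D(1)s$, the function $J_D(n)$ always grows at least like $\ln\ln n$. For a power-law profile, $I_D(n)=\Theta(1)$ and $J_D(n)=\Theta(\ln\ln n)$.

\subsection{Related Work}

Bounds on coherence in terms of the number of edges, the degrees, and the distances are given in~\cite{SM14,YZP20,YAS19,JW22}. For a fixed average degree, these works show that the best coherence is a constant, and they estimate that constant. Our question is which architectures allow a constant at all.

The closest results concern random walks. Benjamini and Schramm~\cite{BS01} proved that local limits of bounded-degree planar graphs are recurrent. Gurel-Gurevich and Nachmias~\cite{GN13} extended this to exponential degree tails; see~\cite{Ben26} for a recent spectral proof. They also showed that heavier tails permit transience, using binary trees with thickened edges. Lee~\cite{Lee21}, building on~\cite{KLPT11}, treated an arbitrary excluded minor. Assuming a finite second moment of the degree, he proved recurrence whenever the series corresponding to $I_D$ diverges, and showed with thickened trees that this condition is sharp.

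These theorems fix a condition on the degrees that works for every excluded minor. When the tail is a power law, they give no conclusion. Limits of finite trees have at most two ends~\cite{AL07} and are therefore recurrent for any degrees, but we know of no earlier characterization of the classes with this property.

Table~\ref{tab} summarizes our classification. Its first row follows from the existence of expanders, and its second row is a finite-network form of Lee's criterion. The new content is the last two rows and the location of the boundaries between rows. In particular, we show that the examples of~\cite{GN13} are, in the sense of minors, the only way for hubs to produce bounded coherence.

\begin{table}
\caption{Order of the least coherence in a minor-closed class, for three degree profiles (Theorem~\ref{thm:main}).}\label{tab}
\resizebox{\columnwidth}{!}{%
\begin{tabular}{|l|c|c|c|}
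\hline
The class contains & power law, $\gamma>2$ & exponential & bounded\\
\hline\hline
all graphs & $1$ & $1$ & $1$\\
\hline
all book trees, not all graphs & $1$ & $\ln\ln N$ & $\ln N$\\
\hline
all trees, not all book trees & $\ln\ln N$ & $\ln N/\ln\ln N$ & $\ln N$\\
\hline
not all trees & $\ge N^{c}$ & $\ge N^{c}$ & $\ge N^{c}$\\
\hline
\end{tabular}}
\end{table}

\section{Lower Bounds for First-Order Network Coherence}

In this section, we show that a missing minor forces large coherence. We cut the network into nested cells of increasing size. If many small cells have low resistance to the outside of a larger cell, their currents produce books, and these books assemble the book trees inside the small cells into a deeper one. When a book tree is excluded, this can happen at only a bounded number of scales around a typical vertex. The other scales each contribute a fixed amount of resistance.

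\subsection{Books and Cells}

Let $S$ and $S'$ be disjoint nonempty vertex sets of a graph $\Gamma$. A \emph{$q$-bundle} between them is a triple $(A,A',T)$ of disjoint vertex sets with $S\subseteq A$, $S'\subseteq A'$, and $|T|=q$, satisfying the following conditions. Every component of $\Gamma[A]$ meets $S$, every component of $\Gamma[A']$ meets $S'$, and every vertex of $T$ has neighbors in both $A$ and $A'$.

\begin{lemma}\label{lem:bundle}
Suppose that $|S|,|S'|\le t$ and that $\Gamma$ has no $(t+1)$-bundle between $S$ and $S'$. Then some function $f$ with $f|_S=1$ and $f|_{S'}=0$ has $\En(f)\le2t^2$.
\end{lemma}

\begin{IEEEproof}
We use induction on the number of vertices outside $S\cup S'$. Let $\Gamma_0$ be obtained by deleting the edges between $S$ and $S'$. There are at most $t^2$ of these, since $\Gamma$ is simple. Let $T$ be an inclusion-minimal set of vertices outside $S\cup S'$ that meets every path from $S$ to $S'$ in $\Gamma_0$. Let $A$ and $A'$ be the sets of vertices reachable in $\Gamma_0-T$ from $S$ and $S'$, respectively.

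If $T$ is empty, the indicator of $A$ has energy at most $t^2$. Otherwise, by minimality, every vertex of $T$ has neighbors in both $A$ and $A'$. Hence $(A,A',T)$ is a bundle, and $|T|\le t$.

A $(t+1)$-bundle $(A_1,A_1',T_1)$ between $S$ and $T$ in $\Gamma[A\cup T]$ would give the bundle $(A_1,A_1'\cup A',T_1)$ between $S$ and $S'$. So by induction there is $f_1$ on $\Gamma[A\cup T]$ of energy at most $2t^2$, equal to $1$ on $S$ and to $0$ on $T$. Likewise, there is $f_2$ on $\Gamma[T\cup A']$ of energy at most $2t^2$, equal to $1$ on $T$ and to $0$ on $S'$.

Put $f=(1+f_1)/2$ on $A$, $f=f_2/2$ on $A'$, and $f=1/2$ elsewhere. Every edge of $\Gamma_0$ leaving $A$ or $A'$ ends in $T$. Therefore $\En(f)\le t^2+\frac14\cdot2t^2+\frac14\cdot2t^2=2t^2$.
\end{IEEEproof}

The next lemma is a standard use of the closure under least common ancestors; see, for example,~\cite{FLMS12}.

\begin{lemma}\label{lem:cut}
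Let $\Gamma$ have at most $N$ vertices and treewidth less than $k$, and let $s\ge1$. There is a vertex set $Y$ with $|Y|\le2kN/s$ such that every component of $\Gamma-Y$ has at most $s$ vertices and at most $2k$ neighbors in $Y$.
\end{lemma}

\begin{IEEEproof}
Root a tree decomposition with bags of size at most $k$, and assign each vertex to the highest node whose bag contains it. Proceed from the leaves upward. Mark a node if more than $s$ vertices in total are assigned to it and to the unmarked descendants that it reaches through unmarked nodes. Each vertex is counted for at most one marked node, so at most $N/s$ nodes are marked. Each component of unmarked nodes is assigned at most $s$ vertices.

Now also mark the least common ancestor of every two marked nodes. This at most doubles the number of marks, and each component of unmarked nodes is then adjacent to at most two marked nodes. Let $Y$ be the union of the marked bags. The bags meeting a component $U$ of $\Gamma-Y$ lie in one component of unmarked nodes. Hence $|U|\le s$, and every neighbor of $U$ belongs to one of the at most two adjacent marked bags.
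\end{IEEEproof}

\subsection{Resistance in Networks without a Book Tree}

The following lemma is the core of the paper. It allows a small set $X$ of vertices whose edges are unrestricted. The numbers $s_j$ are the sizes of the cells.

\begin{lemma}\label{lem:core}
Let $G$ be a network and $X\subseteq V$. Suppose that $G-X$ has treewidth less than $k$ and no $B_{r,t}$ minor, where $k,r\ge1$ and $t\ge0$. Let $\delta>0$ satisfy $200k^4t^2\delta\le1$, let $0<\eta<1$, and let $m\ge1$ be an integer. Suppose that the numbers $s_0,\dots,s_{3m}$ and $\phi_0\ge\dots\ge\phi_{3m}>0$ satisfy:
\begin{enumerate}
\item[(a)] $s_0\ge5k/\eta$, $s_{j+1}\ge2s_j$, $s_{3m}<N$, and $|X|\le N/s_{3m}$;
\item[(b)] $\vol(S)\le\phi_jN$ whenever $|S|\le5kN/s_j$;
\item[(c)] $ks_j\sqrt{(1+\delta)\phi_j\phi_{j+1}}\le\eta$ for $j<3m$.
\end{enumerate}
Then all but at most $48\eta N$ vertices $x$ lie in a connected set $U_x$ with $|U_x|\le s_{3m}$ and
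\begin{equation}\label{eq:core}
\Omega(\{x\},V\setminus U_x)\ge\delta\left(\frac m2-r\right).
\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: cells.} Apply Lemma~\ref{lem:cut} to $G-X$ with $s=s_j$ to obtain $Y_j$, and put $Z_j=X\cup Y_j\cup\dots\cup Y_{3m}$. By (a) and (b),
\[
|Z_j|\le5kN/s_j\le\eta N,\qquad\vol(Z_j)\le\phi_jN.
\]
The vertex sets of the components of $G-Z_j$ are the \emph{$j$-cells}. A $j$-cell has at most $s_j$ vertices and, if $j<3m$, lies in a unique $(j+1)$-cell. Since $G$ is connected and $s_j<N$, each $j$-cell sends an edge to $Z_j$. So there are at most $\phi_jN$ of them.

For $j<3m$, call a $j$-cell $U$ \emph{clean} if $\partial U\cap Z_{j+1}=\emptyset$. A clean $j$-cell is a component of $G-X-Y_j$ with no neighbor in $X$, so $|\partial U|\le2k$. Moreover, $\bar U$ lies in a single $(j+1)$-cell. At most $\vol(Z_{j+1})$ of the $j$-cells are unclean. By (c), they cover at most $s_j\phi_{j+1}N\le\eta N$ vertices.

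\emph{Step 2: ranks.} For a cell $U$, let $\rk(U)$ be the largest $\varrho$ such that, for every $v\in U$, the graph $G[U]$ has a model of $B_{\varrho,t}$ with $v$ in the branch set of the root. Then $0\le\rk(U)<r$. If $U\subseteq U'$ are cells, then $\rk(U)\le\rk(U')$. Indeed, from $v\in U'$ follow a path in $U'$ up to its first vertex $u$ in $U$, and add this path to the root branch set of a model rooted at $u$.

Fix $i\in\{0,3,\dots,3m-3\}$ and a clean $(i+2)$-cell $W$. Let $W^+$ be the $(i+3)$-cell containing $\bar W$. Call a clean $(i+1)$-cell $U\subseteq W$ \emph{exceptional} if it contains a clean $i$-cell $Q$ with
\begin{equation}\label{eq:exc}
\rk(Q)=\rk(W^+)\quad\text{and}\quad\Omega(\bar Q,V\setminus W)\le\delta.
\end{equation}
An \emph{exit edge} of $W$ is an edge from an $(i+1)$-cell contained in $W$ to $Z_{i+1}$. Let $e_W$ be the number of exit edges, and put $\Lambda=2\sqrt{\delta e_W}$. In Steps 3 and 4 we show that
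\begin{equation}\label{eq:few}
\#\{\text{exceptional cells in }W\}\le4k(2\Lambda+1).
\end{equation}

\emph{Step 3: a book and a path for each exceptional cell.} Let $U$ and $Q=Q_U$ satisfy~\eqref{eq:exc}. Note that $\bar Q\subseteq U$ and $\bar U\subseteq W$. Let $g$ be the potential and $\theta$ the unit current from $\bar Q$ to $V\setminus W$. The associated random path starts in $\partial Q$, avoids $Q$, stays in $\bar W$, and ends in $\partial W$. Its first vertex outside $U$ belongs to $\partial U$.

By the Cauchy--Schwarz inequality, the expected number of exit edges on the path is at most $\sqrt{\delta e_W}$. So with probability at least $1/2$ it uses at most $\Lambda$ of them. Since $|\partial Q|,|\partial U|\le2k$, there are $w\in\partial Q$ and $z\in\partial U$ for which the following event $\mathcal A$ has probability at least $1/(8k^2)$: the path starts at $w$, its first vertex outside $U$ is $z$, and it uses at most $\Lambda$ exit edges.

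Let $\Gamma$ be the union of the initial segments, from $w$ to $z$, of the paths in $\mathcal A$. All vertices of $\Gamma$ other than $z$ lie in $U\setminus Q$ and have potential greater than $g(z)$. Averaging these segments conditionally on $\mathcal A$ gives a unit flow from $w$ to $z$ in $\Gamma$. Its absolute value on an edge $e$ is at most $8k^2|\theta(e)|$. Hence the resistance between $w$ and $z$ in $\Gamma$ is at most $64k^4\delta$.

If $t\ge1$, this is less than $1/(2t^2)$. By Lemma~\ref{lem:bundle} and~\eqref{eq:dir}, $\Gamma$ has a $(t+1)$-bundle between $\{w\}$ and $\{z\}$. Moving one vertex of its third set into its first set gives a $t$-bundle $(A_U,A'_U,T_U)$ in which the connected sets $A_U\ni w$ and $A'_U\ni z$ are adjacent. This is a model of the book with $t$ pages. If $t=0$, we get such a triple by cutting one initial segment into two parts.

Let $P_U$ be the final segment, from $z$ to $\partial W$, of one path in $\mathcal A$. Its vertices have potential at most $g(z)$, so it avoids the set
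\[
R_U=Q_U\cup A_U\cup T_U\subseteq U.
\]
The set $R_U$ is connected, because $w$ has a neighbor in $Q_U$. Finally, $P_U$ must leave each $(i+1)$-cell of $W$ that it meets through an exit edge of that cell. So it meets at most $\Lambda$ of these cells.

\emph{Step 4: assembling a deeper book tree.} Suppose that $W$ contains $q>4k(2\Lambda+1)$ exceptional cells. Say that two of them, $U$ and $U'$, conflict if $P_U$ meets $U'$ or $P_{U'}$ meets $U$. There are at most $\Lambda q$ conflicts. By Tur\'an's theorem, some $q/(2\Lambda+1)>4k$ or more of the cells are pairwise free of conflict. As $|\partial W|\le2k$, three of these, say $U_1,U_2,U_3$, have paths with the same last vertex. We index their sets and paths by $a=1,2,3$.

The set $R_0=\bigcup_{a=1}^3(A'_a\cup V(P_a))$ is connected, and it is adjacent to every $A_a$ and to every vertex of every $T_a$. The sets $R_0,R_1,R_2,R_3$ lie in $\bar W\subseteq W^+$. They are disjoint for the following reasons. The path $P_a$ avoids $R_a$ and the other two cells. The set $A'_a$ avoids $R_a$ and lies in $U_a\cup Z_{i+1}$.

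Let $\varrho=\rk(W^+)$, and take any $v\in W^+$. Follow a path $P$ in $W^+$ from $v$ up to its first vertex in $R_0\cup R_1\cup R_2\cup R_3$. After relabeling, $P$ avoids $R_1$ and $R_2$. For $a=1,2$, use $\rk(Q_a)=\varrho$ to choose a model of $B_{\varrho,t}$ in $G[Q_a]$ whose root branch set contains a neighbor of $w_a$, and add $A_a$ to that branch set. Take $T_1$ and $T_2$ as pages, and $V(P)\cup R_0\cup R_3$ as the branch set of a new root. This is a model of $B_{\varrho+1,t}$ in $G[W^+]$ rooted at $v$. Since $v$ was arbitrary, $\rk(W^+)>\varrho$. This contradiction proves~\eqref{eq:few}.

\emph{Step 5: summing over scales.} There are at most $\phi_{i+2}N$ cells $W$, and $\sum_We_W\le\phi_{i+1}N$. By~\eqref{eq:few}, the Cauchy--Schwarz inequality, and (c), the exceptional $(i+1)$-cells cover at most
\[
4ks_{i+1}\left(4\sqrt{\delta\phi_{i+1}\phi_{i+2}}+\phi_{i+2}\right)N\le20\eta N
\]
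vertices. Call the index $i$ \emph{good} for $x$ if $x\notin Z_i$, the cells of $x$ at levels $i$, $i+1$, $i+2$ are clean, and its $(i+1)$-cell is not exceptional. Each of the $m$ indices fails to be good for at most $24\eta N$ vertices. Thus all but at most $48\eta N$ vertices have at least $m/2$ good indices.

Let $x$ be such a vertex, and let $U_x$ be its $3m$-cell. For a good index $i$, let $Q$, $W$, and $W^+$ be the cells of $x$ at levels $i$, $i+2$, and $i+3$. Ranks are monotone and less than $r$, so $\rk(Q)<\rk(W^+)$ holds for fewer than $r$ indices. For every other good index, $\Omega(\bar Q,V\setminus W)>\delta$.

The corresponding potential has energy less than $1/\delta$, equals $1$ at $x$, and vanishes outside $U_x$. It changes only along edges with an end in $W$ and no end in $Q$, and these edge sets are disjoint for different indices. The average of $p$ such potentials therefore has energy at most $1/(p\delta)$. Since we may take $p\ge m/2-r$, \eqref{eq:core} follows from~\eqref{eq:dir}.
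\end{IEEEproof}

The use of three branches in Step 4, one of which may be given up to reach the root, is borrowed from the classical lower bound for searching a tree~\cite{Par78}.

\begin{theorem}\label{thm:lower}
Let the network $G$ obey a profile $D$. Let $1\le n\le N$, and suppose that $G-X$ has no $B_{r,t}$ minor for some set $X$ with $|X|\le N/n$, where $r\ge1$.
\begin{enumerate}
\item If $t\ge1$ and $B_{r,t}$ has $b$ vertices, then
\begin{equation}\label{eq:lowerJ}
\HF(G)\ge c\,b^{-a}J_D(n),
\end{equation}
where $a$ is an absolute constant and $c>0$ depends only on $D$.
\item If $t=0$, then $\HF(G)\ge c\,n^{c}$, where $c>0$ depends only on $D$ and $r$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
In both cases let $b$ be the number of vertices of $B_{r,t}$. By Lemma~\ref{lem:grid}, $G-X$ has treewidth less than $k=b^{a_0}$. For $\delta>0$ with $200k^4t^2\delta\le1$, put $\eta=1/100$, $\kappa=(500k^2)^2(1+\delta)$, $s_0=\kappa$, and
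\[
s_{j+1}=s_j\left(\kappa D(s_j)^2\right)^{\frac1{1-\beta}},\qquad\phi_j=\frac{5kD(s_j)}{s_j}.
\]
Condition (b) of Lemma~\ref{lem:core} is~\eqref{eq:vol}. Since $D(s)/s^\beta$ is nonincreasing,
\[
\frac{D(s_{j+1})}{s_{j+1}}\le\frac{D(s_j)}{s_j}\left(\frac{s_j}{s_{j+1}}\right)^{1-\beta}=\frac1{\kappa s_jD(s_j)}.
\]
Thus $\phi_j\phi_{j+1}\le25k^2/(\kappa s_j^2)$, which gives (c). If $s_{3m}\le n/2$, then (a) holds too. In that case at least $N/2$ vertices $x$ satisfy $\Omega_{xy}\ge\delta(m/2-r)$ for at least $N/2$ vertices $y$. By~\eqref{eq:H},
\begin{equation}\label{eq:implication}
s_{3m}\le\frac n2\quad\Longrightarrow\quad\HF(G)\ge\frac\delta{16}\left(\frac m2-r\right).
\end{equation}

For 1), take $\delta=1/(200k^4t^2)$ and $m=\lfloor2r+32\HF/\delta\rfloor+1$. Then~\eqref{eq:implication} forces $s_{3m}>n/2$, so $s_{3m+1}>n$. As $\ln D\ge1$,
\[
\int_{s_j}^{s_{j+1}}\frac{\mathrm ds}{s\ln D(s)}\le\frac{\ln(s_{j+1}/s_j)}{\ln D(s_j)}\le\frac{2+\ln\kappa}{1-\beta}.
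\]
Hence $J_D(n)\le(3m+2)(2+\ln\kappa)/(1-\beta)$. Now~\eqref{eq:lowerJ} follows from $r,t\le b$ and~\eqref{eq:trivial}.

For 2), every $\delta\ge1$ is allowed. Take $m=2r+2$. Since $D(s)\le D(1)s$, the recursion gives $s_{3m}\le C\delta^C$ for some $C\ge1$ depending only on $D$ and $r$. If $n\ge2C$, choose $\delta=(n/2C)^{1/C}$, and~\eqref{eq:implication} gives $\HF\ge\delta/16$. Smaller $n$ are covered by~\eqref{eq:trivial}.
\end{IEEEproof}

\subsection{Coherence for Networks without a Complete Minor}

For an arbitrary excluded minor, we adapt the method of Lee~\cite{Lee21} to finite networks. We need the spreading weights of Kelner, Lee, Price, and Teng.

\begin{lemma}[\cite{KLPT11}]\label{lem:spread}
For every $h$ there is a constant $A_h$ with the following property. For every connected $N$-vertex graph without a $K_h$ minor and every integer $1\le s\le N$, there are vertex weights $\omega\ge0$ with $\sum_v\omega(v)^2\le A_hN/s$ such that, from any vertex, at most $s$ vertices can be reached by paths of total weight less than $1$.
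\end{lemma}

These are the weights given by Theorem 2.4 and the congestion bound in Section 4 of~\cite{KLPT11}, scaled so that the mean distance within any $s$ vertices is at least $2$. For bounded $s$ one may take $\omega\equiv1$. See also~\cite[Sec.~2.3]{Lee21}.

\begin{theorem}\label{thm:clique}
Let the network $G$ obey a profile $D$. Let $1\le n\le N$, and suppose that $G-X$ has no $K_h$ minor for some set $X$ with $|X|\le N/n$. Then $\HF(G)\ge c\,I_D(n)$, where $c>0$ depends only on $D$ and $h$.
\end{theorem}

\begin{IEEEproof}
We may assume that $h\ge3$ and, by~\eqref{eq:trivial}, that $n\ge4$. Extend $G-X$ to a connected graph on $V$ by adding bridges, which creates no $K_h$ minor. Let $s$ range over the powers of two in $[1,n/4]$. For each $s$, take the weights of Lemma~\ref{lem:spread}, truncate them at $1$, and reset them to $1$ on $X$. Then $\sum_v\omega(v)^2\le(A_h+1)N/s$.

Give each edge $e=\{u,v\}$ of $G$ the length $\ell_s(e)=\omega(u)+\omega(v)$. A nontrivial path of length less than $1$ contains no vertex of weight $1$, so every open ball of radius $1$ has at most $s$ vertices. Since $G$ obeys $D$, fewer than $N/s$ vertices have degree above $D(s)$, and their volume is at most $ND(s)/s$. Hence, with $A=2(A_h+2)$,
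\[
\sum_e\ell_s(e)^2\le2\sum_vd_v\,\omega(v)^2\le AND(s)/s.
\]

Let $f_{x,s}(y)=\max\{0,1-\operatorname{dist}_{\ell_s}(x,y)\}$. Its absolute increment $\nabla_ef_{x,s}$ along an edge $e$ is at most $\ell_s(e)$, and is nonzero for at most $2s$ vertices $x$. For $s\le s'$, the Cauchy--Schwarz inequality gives
\[
\sum_{x,e}\nabla_ef_{x,s}\,\nabla_ef_{x,s'}\le2AN\sqrt{\frac{s}{s'}D(s)D(s')}.
\]
Put $F_x=\sum_sf_{x,s}/D(s)$ and $\Sigma=\sum_s1/D(s)$. Then
\[
\sum_x\En(F_x)\le4AN\sum_{s\le s'}\frac{\sqrt{s/s'}}{D(s)}\le14AN\Sigma.
\]
We have $F_x(x)=\Sigma$, and $F_x$ vanishes at $N/2$ or more vertices $y$. For these, $\Omega_{xy}\ge\Sigma^2/\En(F_x)$. By~\eqref{eq:H} and the convexity of $1/u$, we obtain $\HF\ge\Sigma/(112A)$. Since $I_D(n)\le2+\Sigma$, the theorem follows from this bound and~\eqref{eq:trivial}.
\end{IEEEproof}

\section{Network Coherence for Two Deterministic Networks}\label{sec:constr}

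In this section, we construct networks that match the bounds $I_D$ and $J_D$. Fix a profile $D$ and $N\ge4$. Put
\[
\varepsilon=\frac{1-\beta}{12D(1)},\qquad p_i=\lfloor\varepsilon D(N/i)\rfloor\quad(1\le i\le N).
\]
The sequence $p_i$ is nonincreasing and vanishes for $i>N/4$. For $q\le N$,
\begin{equation}\label{eq:psum}
\sum_{i\le q}p_i\le\varepsilon D(N/q)\sum_{i\le q}\Big(\frac qi\Big)^\beta\le\frac{qD(N/q)}{12D(1)}.
\end{equation}
In particular, $\sum_ip_i\le N/12$. Since $D\ge4$, \eqref{eq:psum} also shows that a network on $\{1,\dots,N\}$ obeys $D$ whenever $d_i\le3+3p_i$ for all $i$.

\subsection{Coherence for a Graded Book Tree}

The first network is a variant of the examples in~\cite[Sec.~1.3]{GN13} and~\cite[Sec.~4.3.1]{Lee21}. Let $N'=N-\sum_{i\ge2}p_i$. For $2\le i\le N'$, join $i$ to $\lfloor i/2\rfloor$ by a book with $p_i$ pages. Label the pages $N'+1,\dots,N$, and call the result $\mathcal B_N$. It is a subgraph of a book tree.

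\begin{theorem}\label{thm:book}
The network $\mathcal B_N$ obeys $D$, and $\Omega_{xy}=O(I_D(N))$ for all vertices $x$ and $y$. Hence $\HF(\mathcal B_N)=O(I_D(N))$.
\end{theorem}

\begin{IEEEproof}
A vertex $i\le N'$ lies in at most three books, each with at most $p_i$ pages, and pages have degree $2$. So $d_i\le3+3p_i$.

The book between $i$ and its parent has resistance $2/(2+p_i)\le2/(\varepsilon D(\sigma))$, where $\sigma=N/i$. Along the path to the root, $\sigma$ at least doubles at each step. For $\sigma\ge2$,
\[
\frac1{D(\sigma)}\le\frac1{\ln2}\int_{\sigma/2}^\sigma\frac{\mathrm ds}{sD(s)}.
\]
Summing along the path shows that every vertex, including the pages, is within resistance $1+4I_D(N)/\varepsilon$ of the root.
\end{IEEEproof}

\subsection{Coherence for a Greedy Tree}

The second network is a tree $\mathcal T_N$ with root $1$. For $i=1,2,\dots$, give vertex $i$ the next $2+p_i$ unused labels as children, and stop when all $N$ labels are used.

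\begin{theorem}\label{thm:tree}
The tree $\mathcal T_N$ obeys $D$ and has depth at most $1+J_D(N)/\varepsilon$. Hence $\HF(\mathcal T_N)=O(J_D(N))$.
\end{theorem}

\begin{IEEEproof}
We have $d_i\le3+p_i$. The vertices of depth at most $j$ form an initial segment $\{1,\dots,n_j\}$. Put $\sigma_j=N/n_j$. If $n_{j+1}<N$, then
\[
\frac{\sigma_j}{\sigma_{j+1}}\ge2+p_{n_j}\ge1+\varepsilon D(\sigma_j)\ge D(\sigma_j)^\varepsilon.
\]
Thus the interval $[\sigma_{j+1},\sigma_j]$ contributes at least $\varepsilon$ to the integral in $J_D(N)$. This bounds the depth, and resistance in a tree equals distance.
\end{IEEEproof}

In both networks $d_i\ge1+p_i$ for $i\ge2$ and $d_1\ge1+p_2$. For $\mathcal T_N$, this is because~\eqref{eq:psum} ensures that every $i\le N/4$ receives all of its children. So $d_i=\Theta(D(N/i))$ for all $i$. For a power-law profile, the degrees therefore follow the power law from below as well as from above.

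\section{Network Coherence in Minor-Closed Classes}

We now combine the bounds. For a class $\Cl$ and a profile $D$, let $H^*(N)$ be the least coherence of an $N$-vertex network in $\Cl$ that obeys $D$, with $H^*(N)=\infty$ if there is none.

\begin{theorem}\label{thm:main}
Let $\Cl$ be a minor-closed class of simple graphs, and let $D$ be a profile. As $N\to\infty$, the following hold, with constants depending on $\Cl$ and $D$.
\begin{enumerate}
\item If $\Cl$ contains all graphs, then $H^*(N)=\Theta(1)$.
\item If $\Cl$ contains all book trees but not all graphs, then $H^*(N)=\Theta(I_D(N))$.
\item If $\Cl$ contains all trees but not all book trees, then $H^*(N)=\Theta(J_D(N))$.
\item If $\Cl$ omits a tree, then $H^*(N)\ge N^c$ for some $c>0$.
\end{enumerate}
In particular, for a power-law profile, $\Cl$ contains arbitrarily large networks that obey it and have bounded coherence if and only if $\Cl$ contains all book trees.
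\end{theorem}

\begin{IEEEproof}
In case 1), the lower bound is~\eqref{eq:trivial}. For all large $N$ there are $4$-regular graphs with $\lambda_1$ bounded away from zero~\cite{Fri08}. They obey $D$ and have $\HF\le1/(2\lambda_1)$.

In the other cases take $X=\emptyset$ and $n=N$. In case 2), $\Cl$ omits some $K_h$ and contains $\mathcal B_N$, so Theorems~\ref{thm:clique} and~\ref{thm:book} apply. In case 3), $\Cl$ omits some $B_{r,t}$ with $r,t\ge1$ and contains $\mathcal T_N$, so the first part of Theorem~\ref{thm:lower} and Theorem~\ref{thm:tree} apply. In case 4), $\Cl$ omits some $B_{r,0}$, and we use the second part of Theorem~\ref{thm:lower}.
\end{IEEEproof}

Case 2) includes the planar graphs and the graphs of treewidth at most $k$, for each $k\ge2$. Case 3) includes the outerplanar graphs, the graphs without a $K_{2,t}$ minor for each $t\ge2$, and the graphs that enter one of these classes after a fixed number of vertices is deleted.

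The next theorem places no restriction on the architecture.

\begin{theorem}\label{thm:unavoidable}
Let $D$ be a profile and $F$ a graph.
\begin{enumerate}
\item Suppose that $F$ is a minor of a book tree. For every $H_0$ there is $n$ with the following property. If a network $G$ with $N\ge n$ vertices obeys $D$ and has $\HF(G)\le H_0$, then $G-X$ has an $F$ minor for every set $X$ of at most $N/n$ vertices.
\item Suppose that $F$ is not a minor of a book tree and that $D$ is a power-law profile. Then there are networks of every order $N\ge4$ that obey $D$, have uniformly bounded coherence, and have no $F$ minor.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For 1), let $F$ be a minor of $B_{r,t}$ with $r,t\ge1$. Since $J_D$ is unbounded, we can choose $n$ so that the right side of~\eqref{eq:lowerJ} exceeds $H_0$. For 2), take $\mathcal B_N$.
\end{IEEEproof}

\section{Recurrence for Limit Networks}\label{sec:limits}

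In this section, we show that book trees also mark the boundary between recurrence and transience. Here no profile is assumed.

A random connected, locally finite, rooted graph $(G_\infty,o)$ is the \emph{Benjamini--Schramm limit} of a sequence of networks if, for each $q$, the ball of radius $q$ around a uniformly chosen vertex converges in distribution to the ball of radius $q$ around $o$~\cite{BS01}. Let $\Omega^{(q)}(x)$ be the resistance between $x$ and the set of vertices at distance $q$ from $x$, or $\infty$ if this set is empty. It depends only on the ball of radius $q$ and is nondecreasing in $q$. Simple random walk on $G_\infty$ is recurrent if and only if $\Omega^{(q)}(o)\to\infty$~\cite{LP16}.

\begin{theorem}\label{thm:rec}
Let $\Cl$ be a minor-closed class of simple graphs. Every Benjamini--Schramm limit of networks in $\Cl$ is almost surely recurrent if and only if $\Cl$ omits a book tree.
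\end{theorem}

\begin{IEEEproof}
Suppose that $B_{r,t}\notin\Cl$, where we may take $r,t\ge1$. By Lemma~\ref{lem:grid}, all members of $\Cl$ have treewidth less than some $k$. Consider a sequence of networks in $\Cl$ with limit $(G_\infty,o)$. We may assume that their orders $N$ tend to infinity, since otherwise the limit is finite.

We first show that small sets have small volume. Let $T$ be the set of vertices of degree greater than $d$. Every edge meeting $T$ lies inside $\bar T$, so $\vol(T)\le2k|\bar T|$. Hence, for every $S$,
\[
\vol(S)\le d|S|+2k|\bar T|.
\]
The ratio $|\bar T|/N$ converges to the probability that $o$ or one of its neighbors has degree greater than $d$. This probability tends to zero as $d\to\infty$. Consequently, for any $\phi_j>0$, condition (b) of Lemma~\ref{lem:core} holds for all late members of the sequence once $s_j$ is large enough.

Fix $\eta$ and $m$, and put $\delta=1/(200k^4t^2)$, $X=\emptyset$, $s_0=5k/\eta$, and $\phi_0=2k$. Given $s_j$ and $\phi_j$, first choose $\phi_{j+1}\le\phi_j$ small enough for (c), and then choose $s_{j+1}\ge2s_j$ large enough for (b). Lemma~\ref{lem:core} now applies to all late members of the sequence. With $q=\lceil s_{3m}\rceil$, every vertex of $U_x$ is at distance less than $q$ from $x$. Passing to the limit gives
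\[
\mathbb P\left[\Omega^{(q)}(o)\ge\delta\left(\frac m2-r\right)\right]\ge1-48\eta.
\]
Since $\eta$ and $m$ are arbitrary, $G_\infty$ is almost surely recurrent.

The converse is essentially the example of~\cite{GN13}. If $\Cl$ contains all book trees, it contains the networks $\mathcal B_N$ for $D(s)=4\sqrt s$. Their resistances are bounded by a constant $C$. At most $4N/d$ of their vertices have degree above $d$. By~\eqref{eq:vol}, sets of small density have neighborhoods of small density, uniformly in $N$. So for each $q$ the size of the ball of radius $q$ around a uniform vertex is tight, and a subsequence has a limit. With probability tending to one this ball is not the whole network, and then $\Omega^{(q)}(x)\le C$. Thus $\Omega^{(q)}(o)\le C$ for all $q$ almost surely, and the limit is transient.
\end{IEEEproof}

\section{Result Analysis}

We now compare our results with the explanation proposed in~\cite{YZP20}. They confirm that loops are needed, and that hubs are needed whenever some minor is excluded. They also correct the description of each ingredient.

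Cycles of many lengths are not necessary. For a power-law profile, $\mathcal B_N$ is scale-free and has bounded coherence, although all of its cycles have length $3$ or $4$.

Nor are such cycles sufficient, even in a scale-free small world. In $\mathcal T_N$, join consecutive children of each vertex by an edge. The degrees rise by at most $2$, so the new network obeys the profile $D+2$. For a power-law profile, it has diameter $O(\ln\ln N)$ and cycles of every length from $3$ to $p_1+3=\Theta(N^\beta)$. However, it is outerplanar, so its coherence is $\Theta(\ln\ln N)$.

The Farey graph and the Koch network fail for a common reason. Both are outerplanar, so neither has a book with three pages as a minor. No degree profile can give bounded coherence to networks of this kind. In contrast, each iteration of the pseudofractal web studied in~\cite{YZP20} adds a page to every existing edge. Any complete binary tree in it thus grows into a book tree.

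A power law is more than is needed from the hubs. In case 2) of Theorem~\ref{thm:main}, the exact requirement is that $I_D$ be bounded, in agreement with~\cite{Lee21}. The profile $D(s)=(4+\ln s)^2$ already meets it.

The required book trees grow very slowly. By~\eqref{eq:lowerJ}, a network that obeys a profile contains as a minor every $B_{r,t}$, $r,t\ge1$, with fewer than $(cJ_D(N)/\HF)^{1/a}$ vertices. For bounded coherence and a power-law profile, this is a power of $\ln\ln N$, and only the exponent can be improved. To see this, build the greedy tree for the profile $4s^{\beta/2}$, and add $\min\{t,p_i\}$ pages to the edge from $i$ to its parent, where $t=\lceil\ln\ln N\rceil$. This adds at most $N/12$ vertices, and the degree of $i$ is $O((1+p_i)^2)=O((N/i)^\beta)$. The parent of $i$ is at most $i/2$, so the proofs of Theorems~\ref{thm:book} and~\ref{thm:tree} bound all resistances by $O(1+t^{-1}\ln\ln N)=O(1)$. Yet every block has at most $t+2$ vertices, so $B_{1,t+1}$ is not a minor.

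Finally, we note the limits of these results. Book-tree minors are necessary for an individual network to have bounded coherence, but they are sufficient only in the sense that a class containing them all contains such networks. Some bound on the hubs is needed in Theorem~\ref{thm:main}, as the star shows, and we do not treat $\gamma\le2$. Simplicity is also needed, since parallel or weighted edges can imitate books. We have not determined the exponent in case 4).

\section{Conclusion}

In this paper, we have studied which loop structure allows a simple sparse network to resist noise in first-order consensus dynamics. We first proved that excluding a book tree creates resistance at most scales around most vertices. We then combined this estimate with two constructions to classify minor-closed classes. For degree tails bounded by a power law with $\gamma>2$, the least coherence is of constant order, of order $\ln\ln N$, or at least polynomial, and the boundaries are given by book trees and by trees. Finally, we showed that omitting a book tree characterizes the minor-closed classes whose limits are recurrent for all degree distributions. What a noise-resistant scale-free network must contain is a branching hierarchy of many parallel connections; the lengths of its cycles do not decide the matter.

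\end{document}
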